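# Functional calibration without replication: a sharp threshold for symmetric operators

Claude

*Autonomous unpublished manuscript*

## Summary

Calibration is studied in the fixed design functional linear model with an unknown symmetric nonnegative operator $T$. The errors are Gaussian, with known covariance eigenfunctions and eigenvalues of known order $j^{-2\nu}$. We consider the operators for which no output $Tx$, $x\neq0$, has smoothness greater than $s$ in the Sobolev scale of these eigenfunctions. If $s<\nu-1/2$, every input can be recovered almost surely from one new response curve and a design that runs once through an orthonormal basis, although $T$ cannot be consistently estimated. If $s\ge\nu-1/2$, no estimator is consistent on this class under bounded replication of the design, even if the new response is free of noise. With unbounded replication of the design and one new response, the threshold moves to $\nu$.

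*Some key words:* Calibration; Cameron–Martin space; Fixed design; Functional regression; Information percolation; Lower bounds.

## 1. Introduction

### 1.1 Functional calibration: some background

Cuevas, Febrero and Fraiman (2001), henceforth CFF, study the model $Y_i=Tx_i+e_i$, where inputs and responses are curves. In their calibration problem, $N$ further responses are observed at an unknown input $x_0$, which is to be estimated. Their solution, for symmetric positive definite $T$, uses replication twice. Their Theorem 1 estimates $T$ by averaging $k$ responses in each of $m$ directions, with $k/(m\log m)\to\infty$. Their Theorem 2 requires a consistent estimator of $T$, and also $N\to\infty$. In Remark 4 they point out that least squares is inconsistent when an orthogonal basis is used without repetitions.

Other work on inverse problems with an estimated operator also lets the errors in the operator and in the response tend to zero; see Efromovich and Koltchinskii (2001), Hoffmann and Reiss (2008) and Johannes and Schwarz (2013). Aspri, Korolev and Scherzer (2020) use noiseless training pairs.

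In functional classification, however, one new curve can be enough. Delaigle and Hall (2012) found that the classification error can tend to zero, and Berrendero, Cuevas and Torrecilla (2018) explained this by the mutual singularity of Gaussian measures. Lev, Peled and Peres (2015) study exact recovery of a signal from one noisy sequence, and show that pairwise singularity need not suffice for uncountable families. These are the closest precedents we know. In them the possible means are given, or are learnt from growing samples. With an unreplicated design, not even the mean response to a design function can be learnt.

### 1.2 The purpose of this paper

We determine when each of the two replications can be dropped. The answer depends on the smoothness $s(T)$ of the smoothest nonzero output of $T$, defined in Section 2.

Take Gaussian errors with known eigenfunctions and eigenvalues of known order $j^{-2\nu}$. Let the design run through an orthonormal basis, using each element $k$ times. The table shows exactly when one estimator is consistent for all $x_0$ and all symmetric nonnegative Hilbert–Schmidt operators with $s(T)\le s$.

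| | $N$ fixed | $N\to\infty$ |
|---|---|---|
| $k$ fixed | $s<\nu-1/2$ | $s<\nu-1/2$ |
| $k\to\infty$ | $s<\nu$ | all $s$ |

CFF work in the lower right cell. For Brownian errors, which appear in their simulations, the two thresholds are $1/2$ and $1$.

The main result is the first row. Section 3 gives the estimator, and Section 4 constructs an example showing that its threshold cannot be improved. This obstruction is infinite-dimensional: for inputs in the span of finitely many design functions, and known error covariance, calibration remains possible for all $s<\nu-1/4$ (Remark 2). Section 5 treats the second row, which is the counterpart of near perfect classification.

## 2. Statement of the problem. Basic assumptions

### 2.1 The model

Let $H=L^2[a,b]$. We write $f\otimes g$ for the operator $x\mapsto\langle x,g\rangle f$, and $f^{\otimes2}=f\otimes f$. The data are

$$Y_i=Tx_i+e_i\quad(1\le i\le n),\qquad Y_{0r}=Tx_0+e_{0r}\quad(1\le r\le N).\tag{1}$$

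Here $T$ is a symmetric Hilbert–Schmidt operator and the errors are independent. An estimator is *consistent* if $\|\hat x_n-x_0\|\to0$ in probability.

Fix an orthonormal basis $\{\varphi_j\}$ and a number $\nu>1/2$. Put $\alpha=\nu-1/2$ and $f[j]=\langle f,\varphi_j\rangle$, and define

$$H^s=\Big\{f\in H:\ \|f\|_s^2:=\sum_j j^{2s}f[j]^2<\infty\Big\},\qquad s\ge0.$$

We use two assumptions on the errors, with a constant $A\ge1$.

**(G)** The errors are centred Gaussian with covariance $C=\sum_jc_j\varphi_j^{\otimes2}$, where $A^{-1}j^{-2\nu}\le c_j\le Aj^{-2\nu}$.

**(SG)** Each error $e$ satisfies $E\exp\langle e,z\rangle\le\exp\big(\tfrac A2\sum_jj^{-2\nu}z[j]^2\big)$ for all $z\in H$.

Assumption (SG) is weaker, and allows the errors to have different laws. Under (G), the error trajectories lie in $H^s$ exactly for $s<\alpha$, and the Cameron–Martin space $C^{1/2}(H)$ is $H^\nu$. Brownian motion on $[0,1]$ satisfies (G) with $\nu=1$ and $\varphi_j(t)=\sqrt2\sin((j-\frac12)\pi t)$.

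### 2.2 The design

Let $\{u_i\}$ be any orthonormal basis of $H$, and let $\Pi_m$ be the projection on the span of $u_1,\dots,u_m$.

**(DR)** Each of $u_1,\dots,u_m$ appears $k$ times in the design, so that $n=km$, and $m\to\infty$.

The lower bound holds for all fixed designs, including triangular arrays, with the following property.

**(DB)** There is a constant $k$ such that $\sum_{i\le n}\langle x_i,u\rangle^2\le k\|u\|^2$ for all $n$ and all $u\in H$.

For fixed $k$, (DR) implies (DB).

### 2.3 The operators

Define

$$s(T)=\sup\{s\ge0:\ Tx\in H^s\text{ for some }x\ne0\}.$$

For $0\le s<\infty$, let $\mathcal T_s$ be the class of symmetric nonnegative Hilbert–Schmidt operators with $s(T)\le s$. These operators are injective, so they satisfy the assumptions on $T$ in Theorem 2 of CFF. Near the threshold we need a finer condition.

**(R$_q$)** $\ \sum_jj^{2\alpha}\log^q(j+1)\,(Tx)[j]^2=\infty$ for every $x\ne0$.

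Clearly

$$s(T)<\alpha\ \Longrightarrow\ (\mathrm R_{-2})\ \Longrightarrow\ (\mathrm R_6)\ \Longrightarrow\ s(T)\le\alpha.\tag{2}$$

These conditions ask that every input leave a rough trace in its response. They exclude, for instance, operators that are diagonal in $\{\varphi_j\}$. Nevertheless the classes are large.

PROPOSITION 1.- *(a) The class $\mathcal T_0$ contains a dense $G_\delta$ subset of the cone of symmetric nonnegative Hilbert–Schmidt operators.*

*(b) Let $s>0$ and $X_i=\sum_jj^{-s-1/2}\xi_{ij}\varphi_j$, with independent standard normal $\xi_{ij}$. Then $T=\sum_i2^{-i}X_i^{\otimes2}$ belongs to $\mathcal T_s$ almost surely.*

Proof: (a) For rational $s>0$ and integers $j,q\ge1$, consider the operators in the cone for which some $z$ satisfies

$$\|\varphi_j-Tz\|^2+\sum_ii^{-2s}z[i]^2<q^{-2}.$$

This set is open. To see that it is dense, take $T_0\ge0$ with finitely many nonzero matrix entries. Put $T=T_0+\epsilon(\varphi_j+\epsilon\varphi_J)^{\otimes2}$ and $z=\epsilon^{-2}\varphi_J$. For large $J$ the left side equals $\epsilon^2+\epsilon^{-4}J^{-2s}$, which can be made arbitrarily small.

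If $T$ belongs to all these sets and $Tx\in H^s$, then

$$|x[j]|\le\|x\|\,\|\varphi_j-Tz\|+|\langle Tx,z\rangle|\le(\|x\|+\|Tx\|_s)/q$$

for all $j$ and $q$. Hence $x=0$.

(b) Write $(f,g)_J=J^{-1}\sum_{j\le J}j^{2s+1}f[j]g[j]$. By the strong law, $(X_i,X_{i'})_J\to\delta_{ii'}$. By Doob's inequality for sample means, $\sup_J(X_i,X_i)_J$ is integrable, so

$$\sum_i2^{-i}\|X_i\|\sup_J(X_i,X_i)_J^{1/2}<\infty\quad\text{a.s.}$$

Dominated convergence now gives $(Tx,X_i)_J\to2^{-i}\langle x,X_i\rangle$, simultaneously for all $x$ and $i$. If $Tx\in H^s$, then $(Tx,Tx)_J\to0$, and so $x$ is orthogonal to every $X_i$. The $X_i$ are almost surely dense in $H$, so $x=0$. ∎

## 3. An estimator without replication: strong consistency

### 3.1 A truncated ridge inverse

Given a bounded operator $S$ on $H$, put $B=(I+S^*S)^{-1}$. Let $d=d(S)$ be the largest integer such that

$$\sum_{j\le d}\langle B\varphi_j,\varphi_j\rangle\le 1/d.$$

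It exists because $0<\langle B\varphi_1,\varphi_1\rangle\le1$. Let $\Phi_d$ be the projection on the span of $\varphi_1,\dots,\varphi_d$, and define

$$F(S)=\Phi_dBS^*.$$

LEMMA 1.- *For all $x,u,v\in H$,*

$$\|F(S)\|_{HS}\le d^{-1/2},\qquad\|F(S)Sx-x\|\le\|x-\Phi_dx\|+d^{-1/2}\|x\|,\tag{3}$$

$$\langle Bu,u\rangle\le\|u-S^*v\|^2+\|v\|^2.\tag{4}$$

Proof: Since $BS^*SB+B^2=B$, both $\Phi_dBS^*$ and $\Phi_dB$ have squared Hilbert–Schmidt norm at most $\operatorname{tr}(\Phi_dB\Phi_d)\le1/d$. Together with $F(S)S=\Phi_d-\Phi_dB$, this gives (3).

For $g=Bu$ we have

$$\|g\|^2+\|Sg\|^2=\langle Bu,u\rangle=\langle g,u-S^*v\rangle+\langle Sg,v\rangle,$$

and (4) follows from the Cauchy–Schwarz inequality. ∎

LEMMA 2.- *Let $T$ and $D$ be bounded and symmetric, with $Tx\notin D(H)$ for all $x\ne0$. Then for every $u\in H$,*

$$\inf_z\big(\|u-Tz\|^2+\|Dz\|^2\big)=0,$$

*where $z$ ranges over any dense subspace.*

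Proof: If $(x,h)\in H\oplus H$ is orthogonal to all the pairs $(Tz,Dz)$, then $Tx+Dh=0$, so $x=0$. Thus $(u,0)$ lies in the closure of the space of these pairs. ∎

### 3.2 A consistency result

Take $x_i=u_i$ and one new response $Y_0=Tx_0+e_0$. For this design the estimator of CFF is

$$\hat T_n=\sum_{i\le n}Y_i\otimes u_i=T\Pi_n+E_n,\qquad E_n=\sum_{i\le n}e_i\otimes u_i.$$

By symmetry, each matrix entry of $T$ is estimated twice. We keep the estimate whose error has the higher frequency.

For $l\ge0$, let $\Lambda_l=\{2^l,\dots,2^{l+1}-1\}$. Let $Q_l$ be the projection on the span of $\{\varphi_j:j\in\Lambda_l\}$, and put $P_l=Q_0+\dots+Q_l$. Define

$$\omega_l=\frac{2^{\alpha l}}{l+1},\qquad\mathcal L_n=\{l\le n:\ \|(I-\Pi_n)P_l\|\le2^{-\alpha l}\}.$$

Each $l$ belongs to $\mathcal L_n$ for all large $n$. Finally, put

$$W_n=\sum_{l\in\mathcal L_n}\omega_lQ_l,\qquad S_n=\sum_{l\in\mathcal L_n}\omega_lQ_l\big(\hat T_nP_l+\hat T_n^*(I-P_l)\big),$$

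and define the estimator

$$\hat x_n=F(S_n)W_nY_0.\tag{5}$$

It uses $\nu$ and $\{\varphi_j\}$, but needs neither the noise level nor a tuning parameter.

THEOREM 1.- *Consider model (1) with $N=1$ and $x_i=u_i$. Assume (SG), and let the symmetric operator $T$ satisfy* (R$_{-2}$). *Then $\|\hat x_n-x_0\|\to0$ almost surely, for every $x_0\in H$.*

Proof: We first bound the noise. For unit vectors $u\in P_l(H)$ and $z\in Q_l(H)$,

$$\langle E_nu,z\rangle=\sum_{i\le n}\langle u,u_i\rangle\langle e_i,z\rangle.$$

By (SG) and the maximal inequality for the associated exponential supermartingale,

$$P\Big\{\sup_n\langle E_nu,z\rangle>t\Big\}\le\exp\Big(-\frac{t^24^{\nu l}}{2A}\Big).$$

The two unit spheres have $1/4$-nets forming at most $9^{3\cdot2^l}\le e^{7\cdot2^l}$ pairs, and $\|Q_lE_nP_l\|$ is at most twice the maximum of $\langle E_nu,z\rangle$ over these pairs (Vershynin 2018, Sections 4.2 and 4.4). Hence $\sup_n\|Q_lE_nP_l\|$ is almost surely finite, and exceeds $8\sqrt A\,2^{-\alpha l}$ with probability at most $e^{-2^l}$. By the Borel–Cantelli lemma, there is a finite random $K_0$ such that

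$$\|Q_lE_nP_l\|\le K_02^{-\alpha l}\quad\text{for all }n,l.$$

It follows that

$$\|Q_lE_n^*(I-P_l)\|\le\sum_{l'>l}\|Q_{l'}E_nP_{l'}\|\le\frac{K_0\,2^{-\alpha l}}{2^\alpha-1}.$$

Since $T$ is symmetric, the difference $Q_l\big(\hat T_nP_l+\hat T_n^*(I-P_l)\big)-Q_lT$ equals

$$Q_lE_nP_l+Q_lE_n^*(I-P_l)-Q_lT(I-\Pi_n)P_l-Q_l(I-\Pi_n)T(I-P_l).$$

For $l\in\mathcal L_n$ its norm is at most $K_12^{-\alpha l}$, with a finite random $K_1$. These differences have orthogonal ranges, so

$$\sup_n\|S_n-W_nT\|^2\le K^2:=K_1^2\sum_l(l+1)^{-2}<\infty.\tag{6}$$

Also $E\sum_l\omega_l^2\|Q_le_0\|^2\le A\sum_l(l+1)^{-2}$. Thus $K':=\sup_n\|W_ne_0\|$ is almost surely finite.

We next show that $d_n=d(S_n)\to\infty$. Put $D=\sum_l\omega_l^{-1}Q_l$. Condition (R$_{-2}$) says that $Tx\notin D(H)$ for $x\ne0$. If $z$ is a finite combination of the $\varphi_j$, then $W_nDz=z$ for large $n$. Taking $v=Dz$ in (4) and using (6), we get

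$$\limsup_n\langle(I+S_n^*S_n)^{-1}u,u\rangle\le\big(\|u-Tz\|+K\|Dz\|\big)^2+\|Dz\|^2.$$

By Lemma 2 the left side is zero for every $u$. Hence $d_n\to\infty$.

Finally, $\|W_nY_0-S_nx_0\|\le K\|x_0\|+K'$, and (3) gives

$$\|\hat x_n-x_0\|\le\|x_0-\Phi_{d_n}x_0\|+\frac{(K+1)\|x_0\|+K'}{\sqrt{d_n}}\longrightarrow0.\qquad∎$$

Remark 1.- Under (G) and (DB), no estimator of $T$ is consistent on $\mathcal T_s$. Indeed, if $T\in\mathcal T_s$ then $T+\varphi_1^{\otimes2}\in\mathcal T_s$, and the Kullback–Leibler divergence between the two laws of the training data is at most $k/(2c_1)$ for all $n$. Calibration thus succeeds in a setting where the main hypothesis of Theorem 2 of CFF cannot be met.

## 4. A lower bound

### 4.1 An information inequality

We use the information-percolation bound of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). For completeness we prove the case needed here, following the channel comparison argument of the former authors.

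LEMMA 3.- *Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Suppose that we observe $\sigma_j$ for $j$ in a set $\mathcal O$, together with*

$$\zeta_{ij}=\sqrt{\eta_{ij}}\,\sigma_i\sigma_j+\xi_{ij},\qquad i<j,$$

*where the $\xi_{ij}$ are independent standard normal errors. Declare the edges $\{i,j\}$ open independently with probabilities $\min(1,\eta_{ij})$, and let $\pi$ be the probability that an open path joins $1$ to $\mathcal O$. Then every, possibly randomized, statistic $\hat\sigma$ satisfies*

$$P\{\hat\sigma=\sigma_1\}\le\tfrac12+\sqrt{\pi/2}.$$

Proof: Let $f_\pm$ be the densities of $N(\pm\sqrt\eta,1)$. For $0<q<1$, the Cauchy–Schwarz inequality gives $q(1-q)(\sqrt{f_+}+\sqrt{f_-})^2\le qf_++(1-q)f_-$. Therefore

$$q(1-q)\int\frac{(f_+-f_-)^2}{qf_++(1-q)f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2(1-e^{-\eta/2})\le\eta.$$

This says that $\eta$ times the binary entropy of $q$, minus the differential entropy of $qf_++(1-q)f_-$, is concave in $q$. Write $\mathcal I$ for mutual information, and let $O$ denote all the observations other than $\zeta_{ij}$. Jensen's inequality and the data processing inequality give

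$$\mathcal I(\sigma_1;\zeta_{ij}\mid O)\le\min(1,\eta_{ij})\,\mathcal I(\sigma_1;\sigma_i\sigma_j\mid O).$$

So the information about $\sigma_1$ does not decrease if we replace $\zeta_{ij}$ by an observation that reveals $\sigma_i\sigma_j$ when the edge is open, and nothing otherwise.

Given finitely many observations, make these replacements one at a time. If the open cluster of $1$ misses $\mathcal O$, then reversing all its signs leaves the new observations unchanged, and $\sigma_1$ is conditionally uniform. The information about $\sigma_1$ is therefore at most $\pi\log2$. By monotone convergence of mutual information, this also holds for the whole family of observations. Pinsker's inequality completes the proof. ∎

### 4.2 The example

For a sequence of signs $\sigma$, define the operator $U_\sigma$ by $U_\sigma\varphi_j=\sigma_j\varphi_j$.

THEOREM 2.- *For each $\nu>1/2$ there exist a symmetric, positive definite, trace class operator $T^\circ$ satisfying* (R$_6$), *and a function $x^\circ$ with $\|x^\circ\|\le3$ and $x^\circ[1]=1$, with the following property. Let the $\sigma_j$ be independent uniform signs, let $\delta>0$, and put*

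$$T=\delta\,U_\sigma T^\circ U_\sigma,\qquad x_0=U_\sigma x^\circ.$$

*Assume (G) and (DB). Then, for all $n$ and $N$, every statistic $\hat\sigma$ based on the data (1) and on the exact value of $Tx_0$ satisfies*

$$P\{\hat\sigma=x_0[1]\}\le\tfrac12+26\cdot2^\nu\,\delta\sqrt{Ak}.\tag{7}$$

All these operators $T$ satisfy (R$_6$), so they belong to $\mathcal T_\alpha$. For small $\delta$, the sign $x_0[1]$ can hardly be guessed better than by chance, however many curves are observed.

The construction ties each coordinate to high frequencies through long chains of layers. The chains make every output rough. However, a small change in the input moves the trace of a coordinate from one end of a chain to the other, and the data cannot relate the signs at the two ends.

Proof: *Step 1. The chains.* For $l\ge3$, choose disjoint layers $V_{l,0},\dots,V_{l,2l}\subset\Lambda_l$, each of cardinality $J_l=\lfloor2^l/(2l+1)\rfloor$. Note that $J_l\ge2^l/(5l)$. Put

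$$v_{l,r}=J_l^{-1/2}\sum_{j\in V_{l,r}}\varphi_j,\qquad R_l=\sum_{r=0}^{2l}v_{l,r}^{\otimes2}.$$

We use the constants

$$\lambda_l=\frac{2^{-\alpha l}}{\sqrt l},\quad\gamma_l=l^{-2},\quad\tau_l=\sinh\gamma_l,\quad\mu_l=2\cosh\gamma_l-2,\quad\kappa_l=2^{-l}\lambda_l\mu_l.$$

They satisfy $\gamma_l\le\tau_l\le1$ and $\mu_l\le\tau_l^2\le\frac32\mu_l$. Define

$$T_l=\lambda_l\sum_{r=1}^{2l}(v_{l,r}-v_{l,r-1})^{\otimes2}+\lambda_l\mu_lR_l+\kappa_l(Q_l-R_l),$$

$$w_l=\sum_{r=0}^{2l}\sinh(r\gamma_l)\,v_{l,r},\qquad z_l=\frac1{\lambda_l\tau_l}\sum_{r=0}^{2l}v_{l,r}.$$

Then $\|w_l\|^2=O(1/l)$ and $\langle w_l,v_{l,0}\rangle=0$. The identity $\sinh((r-1)\gamma)+\sinh((r+1)\gamma)=2\cosh\gamma\,\sinh(r\gamma)$ shows that, for some real $\rho_l$,

$$T_lw_l=-\lambda_l\tau_lv_{l,0}+\rho_lv_{l,2l}.\tag{8}$$

We also have

$$T_lz_l=\lambda_l\mu_lz_l,\qquad\lambda_l\mu_l\|z_l\|\le\tau_l\sqrt{2l+1}\to0,\qquad\|z_l\|^2\le3l^64^{\alpha l}.\tag{9}$$

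*Step 2. The operator.* Put $g_j=1$ for $j\le7$, and $g_j=\kappa_l$ for $j\in\Lambda_l$, $l\ge3$. Let $p_1,p_2,\dots$ be a sequence of positive integers in which each positive integer occurs infinitely often. Choose $3\le l_1<l_2<\cdots$ so large that

$$2^{l_t}\ge2^tp_t^2,\qquad\|w_{l_t}\|\le2^{-t},\qquad12\lambda_{l_t}\le2^{-t}g_{p_t}.\tag{10}$$

In particular, $p_t$ precedes the block $\Lambda_{l_t}$. We link the two by

$$L_t=\lambda_{l_t}\tau_{l_t}\big(\varphi_{p_t}\otimes v_{l_t,0}+v_{l_t,0}\otimes\varphi_{p_t}\big),$$

and define

$$T^\circ=\Phi_7+(\varphi_1+\varphi_2)^{\otimes2}+\sum_{l\ge3}T_l+\sum_{t\ge1}L_t.$$

The trace norms of $T_l$ and $L_t$ are $O(l\lambda_l)$ and $O(\lambda_{l_t})$. Hence $T^\circ$ is symmetric and of trace class.

To check positivity, observe that

$$\langle T_lx,x\rangle\ge\tfrac12\lambda_l\mu_l\langle x,v_{l,0}\rangle^2+\tfrac12\kappa_l\|Q_lx\|^2.$$

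For $l=l_t$, the arithmetic–geometric mean inequality gives

$$|\langle L_tx,x\rangle|\le\tfrac12\lambda_l\mu_l\langle x,v_{l,0}\rangle^2+3\lambda_l\,x[p_t]^2.$$

Summing and using (10), we obtain $\langle T^\circ x,x\rangle\ge\frac14\sum_jg_j\,x[j]^2$, which is positive for $x\ne0$.

*Step 3. Every output is rough.* Let $l=l_t$. Then $L_tz_l=\varphi_{p_t}$. For $t'\ne t$, the vector $L_{t'}z_l$ vanishes unless $p_{t'}\in\Lambda_l$. In that case (10) bounds its norm by $2^{-t'}\kappa_l\|z_l\|$. By (9),

$$\|T^\circ z_{l_t}-\varphi_{p_t}\|\le2\lambda_{l_t}\mu_{l_t}\|z_{l_t}\|\to0.$$

Suppose that the series in (R$_6$) converges for some $x$. Then $l^64^{\alpha l}\|Q_lT^\circ x\|^2\to0$, and (9) gives

$$\langle x,T^\circ z_l\rangle=\langle Q_lT^\circ x,z_l\rangle\to0.$$

Letting $t\to\infty$ along the indices with $p_t=j$, we find $x[j]=0$. This holds for every $j$, so $x=0$ and (R$_6$) is proved.

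*Step 4. The input.* Define

$$x^\circ=\varphi_1-2\varphi_2+\sum_t\theta_tw_{l_t},\qquad\theta_t=x^\circ[p_t].$$

This is a recursive definition, because $p_t$ precedes $\Lambda_{l_t}$. By (10) and induction, $|\theta_t|\le2$, so $\|x^\circ\|^2\le5+4/3<9$.

We have $L_tx^\circ=\theta_t\lambda_{l_t}\tau_{l_t}v_{l_t,0}$, which cancels the contribution of the first term in (8). Therefore

$$T^\circ x^\circ=-3\varphi_2+\sum_t\theta_t\rho_{l_t}v_{l_t,2l_t}.$$

It follows that $Tx_0=\delta U_\sigma T^\circ x^\circ$ depends only on the signs $\sigma_j$ with $j$ in

$$\mathcal O=\{2\}\cup\bigcup_tV_{l_t,2l_t}.$$

*Step 5. Reduction to Lemma 3.* Write $T^\circ_{ij}=\langle T^\circ\varphi_i,\varphi_j\rangle$. Suppose that we are given the signs in $\mathcal O$ and the infinite array

$$Z_{ij}=\delta\sigma_i\sigma_jT^\circ_{ij}+\sqrt{c_j/k}\;\xi_{ij},\qquad i,j\ge1,$$

with independent standard normal $\xi_{ij}$. We claim that all the data can be generated from these, without further knowledge of $\sigma$.

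For $Tx_0$ and the new responses, this follows from Step 4. For the training data, let $\Gamma$ be the Gram matrix of $x_1,\dots,x_n$. By (DB), $\Gamma\le kI$. For each $j$, the almost surely convergent series $\sum_ix_r[i]Z_{ij}$, $1\le r\le n$, form, given $\sigma$, a Gaussian vector with mean $((Tx_r)[j])_r$ and covariance $c_j\Gamma/k$. Adding independent $N(0,c_j(I-\Gamma/k))$ vectors produces the joint law of the coefficients $Y_r[j]$. This proves the claim.

The diagonal entries $Z_{ii}$ do not depend on $\sigma$. For $i<j$, divide $Z_{ij}$ and $Z_{ji}$ by the standard deviations of their errors. The result is a standard normal vector, shifted by $\sigma_i\sigma_j$ times a known vector of squared length

$$\eta_{ij}=k\delta^2(T^\circ_{ij})^2(c_i^{-1}+c_j^{-1}).$$

Only the component along this vector depends on $\sigma$. We are therefore in the setting of Lemma 3.

*Step 6. The percolation probability.* The edges with $\eta_{ij}>0$ are of three kinds:

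- the edge $\{1,2\}$, with $T^\circ_{12}=1$;
- *inner edges*, within one layer or between consecutive layers of a block $\Lambda_l$, with $|T^\circ_{ij}|\le3\lambda_l/J_l$;
- *links*, between $p_t$ and $V_{l,0}$ for $l=l_t$, with $|T^\circ_{ij}|\le\lambda_l/\sqrt{J_l}$.

Put $\eta=90\cdot4^\nu Ak\delta^2$. Since $\lambda_l^24^{\nu l}=2^l/l\le5J_l$, assumption (G) gives $\eta_{ij}\le\eta/J_l$ on the inner edges of $\Lambda_l$, and $\eta_{ij}\le\eta$ on the other edges.

Call $\Lambda_{l_t}$ a child of the block containing $p_t$. The union of $\Lambda_{l_t}$ and its descendants does not contain $1$, and every edge leaving this union ends at $p_t$. A self-avoiding path from $1$ can thus cross a link only in the direction from $p_t$ to $V_{l_t,0}$. Let $M_{ij}=\eta_{ij}$ for every step $i\to j$ along an edge, except for links crossed in the opposite direction. Put $M_{ij}=0$ in all other cases.

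Define $h(j)=2^{r-2l}$ for $j\in V_{l,r}$, and $h(j)=1$ outside the layers. Then $h(j)\ge j^{-2}$ for all $j$, and $h=1$ on $\mathcal O\cup\{1\}$.

We now bound $\sum_jM_{ij}h(j)$. A vertex of $\Lambda_l$ has at most $3J_l$ inner edges, and $h$ at most doubles along each. So the inner edges, or the edge $\{1,2\}$, contribute at most $6\eta h(i)$. By (10), the links contribute at most

$$\sum_{t:\,p_t=i}\eta\,2^{l_t}4^{-l_t}\le\eta\,i^{-2}\le\eta h(i).$$

Thus $Mh\le7\eta h$. The expected number of open self-avoiding paths of length $q$ from $1$ to $\mathcal O$ is therefore at most $(M^qh)(1)\le(7\eta)^q$. Since $1\notin\mathcal O$, summing over $q\ge1$ gives $\pi\le14\eta$ when $\eta\le1/14$. For larger $\eta$ this bound is trivial.

By Lemma 3, the probability of guessing $x_0[1]=\sigma_1$ is at most $\frac12+\sqrt{7\eta}$. This proves (7). ∎

Remark 2.- The example needs inputs that are not confined to a known finite set of design directions. Assume (G) with known $c_j$, take $k=N=1$, and suppose that $x_0=\sum_{i\le p}\theta_iu_i$ with $p$ known. Then $x_0$ can be recovered on $\mathcal T_s$ for every $s<\nu-1/4$, by the corrected least squares method for errors in variables (Gallo 1982, Fuller 1987).

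To see this, fix $r\in(s,\nu-1/4)$. Let $a_j=((Tu_i)[j])_{i\le p}$ and $\hat a_j=(Y_i[j])_{i\le p}$, and put

$$G=\sum_{j\le J}j^{2r}a_ja_j^t,\qquad\hat G=\sum_{j\le J}j^{2r}(\hat a_j\hat a_j^t-c_jI),\qquad\hat b=\sum_{j\le J}j^{2r}Y_0[j]\,\hat a_j.$$

As $J\to\infty$, the quadratic form of $G$ increases to infinity at every unit vector. By compactness, so does its smallest eigenvalue. In $\hat G-G$ and $\hat b-\hat G\theta$, the centred terms that are quadratic in the errors are $O_P(1)$, because $\sum_jj^{4r}c_j^2<\infty$. The linear terms have the form $G^{1/2}O_P(1)$, together with a transposed term in $\hat G-G$, because $j^{2r}c_j$ is bounded. Hence $G^{-1/2}\hat GG^{-1/2}\to I$ in probability and $G^{-1/2}(\hat b-\hat G\theta)=O_P(1)$. It follows that $\hat G^{-1}\hat b\to\theta$ in probability.

## 5. The effect of replicating the design

Consider now (DR) with $k\to\infty$. The errors are identically distributed, and their covariance $C$ is unknown. Let $\bar Y_i$ be the average response to $u_i$, let $\bar Y_0$ be the average of the new responses, and let $\hat C$ be the sample covariance of the responses to $u_1$. With $m'=\min(m,\lfloor\sqrt k\rfloor)$, put

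$$\tilde T=\sum_{i\le m'}\bar Y_i\otimes u_i,\qquad\Sigma=N^{-1}\Pi_{m'}\hat C\,\Pi_{m'}+k^{-1/2}I,\qquad W=\Sigma^{-1/2}\Pi_{m'}.$$

The estimator is $\tilde x_n=F(S)W\bar Y_0$, where $S=W\tilde T^*$.

THEOREM 3.- *Consider model (1) with symmetric injective $T$, under (DR) with $k\to\infty$. Let the errors be centred and identically distributed, with $E\|e\|^4<\infty$.*

*(a) The estimator $\tilde x_n$ is consistent for every $x_0$ if either $N\to\infty$ or*

$$Tx\notin C^{1/2}(H)\quad\text{for all }x\ne0.\tag{11}$$

*(b) If the errors are Gaussian, $N$ is fixed and (11) fails, then no estimator is consistent for every $x_0$, even when $T$ and $C$ are known.*

Proof: (a) We have $E\|\tilde T-T\Pi_{m'}\|_{HS}^2\le k^{-1/2}\operatorname{tr}C$ and $\|W\|\le k^{1/4}$. Hence $\|S-WT\|=O_P(1)$.

Let $\bar e_0=\bar Y_0-Tx_0$. Given the training data, $W\bar e_0$ is centred, with covariance at most $(1+\sqrt k\,\|\hat C-C\|)I$. This factor is $O_P(1)$ by the moment assumption. From (3), with $d=d(S)$,

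$$\|\tilde x_n-x_0\|\le\|x_0-\Phi_dx_0\|+d^{-1/2}O_P(1).$$

It remains to show that $d\to\infty$ in probability. Let $z$ be a finite combination of the $u_i$. Taking $v=\Sigma^{1/2}z$ in (4) gives

$$\langle(I+S^*S)^{-1}u,u\rangle\le\|u-Tz\|^2+N^{-1}\|C^{1/2}z\|^2+o_P(1).$$

Apply Lemma 2, with $D=0$ if $N\to\infty$, and with $D=C^{1/2}$ under (11). The left side then tends to zero in probability for every $u$, as required.

(b) Take $x\ne0$ with $Tx\in C^{1/2}(H)$. By the Cameron–Martin theorem, the laws of the new responses under $x_0=0$ and $x_0=x$ are equivalent. The training data have the same law in both cases. So the total variation distance between the two laws of the data is a constant smaller than one, and no estimator is consistent at both inputs. ∎

We can now prove the statement announced in the introduction.

COROLLARY.- *Assume (G) and (DR), with $\nu$ and $\{\varphi_j\}$ known, and let $s\ge0$. An estimator that is consistent for all $T\in\mathcal T_s$ and all $x_0\in H$ exists*

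*(i) if and only if $s<\nu-1/2$, when $k$ is fixed, whatever the behaviour of $N$;*

*(ii) if and only if $s<\nu$, when $k\to\infty$ and $N$ is fixed;*

*(iii) for every $s$, when $k\to\infty$ and $N\to\infty$.*

Proof: Existence follows from (2) and Theorem 1 in case (i), keeping one response to each input. In the other cases it follows from Theorem 3(a).

Suppose that $k$ is fixed and $s\ge\alpha$. The operators in Theorem 2 belong to $\mathcal T_s$. For a consistent estimator, the sign of $\hat x_n[1]$ would equal $\sigma_1$ with probability tending to one, for each $\sigma$. By dominated convergence the same would hold for random $\sigma$. This contradicts (7) when $\delta$ is small.

For (ii), by Theorem 3(b) it suffices to find $T\in\mathcal T_\nu$ that violates (11). Choose $f\in H^\nu$ belonging to no $H^r$ with $r>\nu$, and put

$$T=\big((T^\circ)^2+f^{\otimes2}\big)^{1/2}.$$

This operator is positive definite and Hilbert–Schmidt. For bounded operators $X$ and $Y$, the range of $(XX^*+YY^*)^{1/2}$ is $X(H)+Y(H)$ (Fillmore and Williams 1971). Thus $T(H)=T^\circ(H)+\mathbb Rf$. Since $T^\circ(H)\cap H^\nu=\{0\}$, we get $T(H)\cap H^\nu=\mathbb Rf$. So $s(T)=\nu$ and (11) fails. ∎

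Remark 3.- The corollary settles every value of $s$, including the two critical ones. On the finer scale (R$_q$), calibration without replication is possible for $q\le-2$ and impossible for $q\ge6$. We have not determined the critical power of the logarithm, and we make no claim about rates of convergence.
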